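# The Cost of Securing Pseudorandom Functions against Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudorandom function which withstands classical queries can be broken by queries made in superposition, as Servedio showed in [22]. We determine how many calls to such a function are needed to build one which withstands quantum queries. On $n$-bit inputs, the known generic constructions make $\Omega(n/\log n)$ calls.

We prove that any unbounded number of calls suffices, for example $\log^* n$ parallel calls, and that no constant number does. For every construction with a constant number of calls, however adaptive, there is an oracle relative to which the underlying function is secure against classical queries while the construction is broken by uniform quantum examples. If the reduction must lose only polynomially at every security level, then $\Theta(\log n)$ calls are necessary and sufficient. As a consequence, quantum-secure pseudorandom functions can be built from $\omega(\log n)$ calls to a pseudorandom generator, which matches the best construction known for classical security.

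## 1 Introduction

Pseudorandom functions underlie most of symmetric cryptography and most hardness results for learning with membership queries. In the course of separating quantum from classical learning, Servedio [22] observed that their security depends on how they are queried. A function which is invariant under a secret XOR mask can look random to every classical query algorithm, yet Simon's algorithm [23] detects the mask. He closed by asking for pseudorandom functions which are provably secure against quantum queries.

The weakness he found is not confined to contrived examples. Simon's algorithm also breaks the three-round Feistel cipher [18] and the modes CBC-MAC, PMAC and GMAC [16]. Zhandry [26] showed that quantum-secure pseudorandom functions do exist, but his generic construction starts over from a pseudorandom generator and evaluates it once for each input bit.

This leaves open whether the weakness is cheap to repair. Suppose that we trust a function against quantum computers which query it classically. Can we protect it against superposition queries by calling it a few times and adding some hashing?

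### 1.1 Previous Work

Following [26], we call a family *standard-secure* if it is pseudorandom against polynomial-time quantum algorithms which make classical queries. We call it *quantum-secure* if the queries may be made in superposition. Zhandry [26] separated the two notions and proved that the tree construction of Goldreich, Goldwasser and Micali [15] is quantum-secure.

Döttling, Malavolta and Pu [14] gave a direct conversion from standard to quantum security. They treat the given function as a small table and XOR the entries which neighbor the input in a bipartite expander. With a table of polynomial size this takes $\Omega(n/\log n)$ calls, because distinct inputs need distinct neighborhoods. A tree of polynomial arity also takes $\Omega(n/\log n)$ calls. There are quantum security proofs for constructions with few calls [6, 24], but they assume that the underlying function is already quantum-secure.

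On the negative side, attacks are known for particular constructions [16, 18] and for particular families of them, such as two calls combined by linear maps [6]. We know of no earlier lower bound which applies to arbitrary constructions.

Related classical questions have proved difficult. Berman and Haitner [5] convert non-adaptive security to adaptive security with $\omega(1)$ calls, and Soni and Tessaro [25] rule out restricted classes of constant-call conversions. The lower bounds of [4] and [1] for building pseudorandom functions from generators restrict the construction, the reduction, or the output length.

### 1.2 Our Results

A *compiler* builds a new function family from calls to a given one. It is *sound* if, relative to every oracle, it turns every standard-secure family into a quantum-secure one. Every compiler with a uniform black-box security proof is sound. Precise definitions appear in Section 2.

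**Theorem 1.** *Let $d(n)$ be computable in time $\mathrm{poly}(n)$. There is a sound compiler which makes at most $d(n)$ calls if and only if $d(n)\to\infty$.*

Our compiler makes its calls in parallel and uses $O(1)$ field operations per call. The lower bound allows adaptive calls under any seeds, keys of any polynomial length, and arbitrary computation between calls. It holds even for one output bit. The attack needs only uniform quantum examples in the sense of Bshouty and Jackson [9], and it measures them one at a time.

We also determine how the number of calls grows with the range of security levels which the reduction must preserve.

**Theorem 2.** *Let $n^{\omega(1)}\le S(n)\le 2^n$ be computable in time $\mathrm{poly}(n)$. For a compiler to preserve security up to $S$ with polynomial loss,*
$$\Theta\!\left(\log\frac{\log S(n)}{\log n}\right)$$
*calls are necessary and sufficient. In particular, for $S(n)=2^n$ the number is $\Theta(\log n)$.*

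The upper bounds rest on a quantum-secure replacement for Levin's method [19] of hashing the input into a small table (Section 3). One such table gives protection at one scale of adversary and costs four calls. Our compiler adds up tables at several scales, as in [5, 14].

The lower bounds show that paying for each scale is unavoidable. A compiler with few calls must leave some wide range of scales almost unused. We place a quantum test in that range. The test detects the compiled function, but it is nearly insensitive to any small set of values of the underlying function, and a small set is all that classical queries reveal.

## 2 Preliminaries

We write $\log$ for the base-two logarithm and identify $\{0,1\}^n$ with the field $GF(2^n)$. A function is *negligible* if it is $n^{-\omega(1)}$.

A *family* $f$ consists of a function $f_s:\{0,1\}^{|s|}\to\{0,1\}^{|s|}$ for each seed $s$. We call $f_s$ a *row* of $f$, and we call a pair $(s,z)$ with $|s|=|z|$ a *cell*. In a *uniform* family the rows are independent, uniformly random functions.

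A *quantum query* to a function $F$ applies the map $|x,y\rangle\mapsto|x,y\oplus F(x)\rangle$. In a *classical query* the register $x$ is measured first. The *advantage* of an algorithm against a family at length $n$ is the absolute difference between two acceptance probabilities: with a random member of the family as its *challenge oracle*, and with a uniformly random function.

An efficiently computable family is standard-secure if every uniform polynomial-time quantum algorithm making classical challenge queries has negligible advantage. It is quantum-secure if the same holds for quantum challenge queries. Relative to an oracle, all algorithms may query that oracle in superposition. Only their access to the challenge is restricted.

For $c:\{0,1\}^m\to\{0,1\}$, a *uniform quantum example* is the state $2^{-m/2}\sum_x|x,c(x)\rangle$, and the *phase state* is $2^{-m/2}\sum_x(-1)^{c(x)}|x\rangle$. One quantum query prepares either state. Measuring the last qubit of an example in the Hadamard basis yields the phase state with probability $1/2$, and the outcome shows whether it did.

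A *compiler* is a deterministic polynomial-time classical oracle algorithm. It receives $1^n$, a key $\sigma\in\{0,1\}^{\kappa(n)}$ and an input $x\in\{0,1\}^{m(n)}$, where $\kappa$ and $m$ are polynomially bounded and efficiently computable, and $m(n)=\omega(\log n)$. It asks for the values of at most $d(n)$ cells of $f$ and outputs a string $g^f_\sigma(x)$. Each request is a *call*. The key is chosen uniformly. (When $m=O(\log n)$ the key can hold a whole truth table, so no calls are needed.)

For Theorem 2 we consider compilers with $m(n)=n$ whose calls use seeds of length $n$. Such a compiler *preserves security up to $S$* if there are an integer $c_0$ and a quantum algorithm $R$ with the following property for all large $n$. Let $f$ be any family and $B$ any auxiliary oracle. Let $A$ be a quantum circuit of size $t$, where $n\le t\le S(n)$, with quantum access to $f$, $B$ and its challenge. If $A$ has advantage at least $1/t$ against $g^f$, then $R^{f,B}(1^n,A)$ has advantage at least $t^{-c_0}$ against $f$ at length $n$. Here $R$ runs in time $t^{c_0}$ and makes only classical challenge queries.

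We use the following one-way to hiding theorem.

**Fact 1** ([2, Theorem 3]). *Let oracles $O,O'$ and a string $z$ have any joint distribution, and let $R$ make at most $q$ quantum queries. Run $R^O(z)$ up to a uniformly chosen one of its $q$ queries and measure the query input. If $O$ and $O'$ differ at the measured point with probability $P$, then*
$$\left|\Pr[R^O(z)=1]-\Pr[R^{O'}(z)=1]\right|\le 2q\sqrt P.$$

## 3 Two-Level Hashing

On a domain of polynomial size, quantum queries are harmless, since a reduction can read the whole table classically. The task is therefore to extend a small random table $F$ to a large domain.

The classical solution is $x\mapsto F(h(x))$ for a secret universal hash function $h$ [19]. This fails against quantum queries. If $h$ is linear, the function is invariant under every XOR mask in the kernel of $h$, which is the structure that Simon's algorithm detects.

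We instead let $h(x)$ select a function of bounded independence, and we apply that function to $x$ itself. The following theorem is proved in Appendix A.

**Theorem 3.** *Let $k\ge1$, let $X$ be a finite set, and let $h:X\to[N]$ be a random function under which any $k+1$ distinct points all collide with probability at most $N^{-k}$. Let $P_1,\dots,P_N:X\to\{0,1\}^n$ be $(2k+2)$-wise independent functions, chosen independently of one another and of $h$. Then no algorithm making $q$ quantum queries distinguishes $x\mapsto P_{h(x)}(x)$ from a uniformly random function with advantage greater than*
$$3q^{3/2}(q/N)^{k/2}.$$

We will use $k=1$, for which the bound is $3q^2/\sqrt N$. Larger constants $k$ give security up to $N^{1-\varepsilon}$ queries.

Two-level hashing is a familiar classical device [13]. Boneh and Zhandry [7] obtain a quantum-secure authentication code by letting fresh classical randomness select a hash function. In Theorem 3 the selector depends on the input, so it is itself in superposition. The resulting function is not $2q$-wise independent, so the usual criterion for quantum indistinguishability [27] does not apply.

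## 4 The Compiler

### 4.1 A Single Scale

Let $N\le2^{n-2}$ be a power of two. For $\alpha\in GF(2^n)$, let $h_\alpha(x)$ be the first $\log N$ bits of $\alpha x$. For uniform $\alpha$, any two distinct inputs collide with probability $1/N$. Define
$$G^N_{s,\alpha}(x)=\sum_{e=0}^{3}f_s(\langle e,h_\alpha(x)\rangle)\cdot x^e,\tag{1}$$
where $\langle\cdot,\cdot\rangle$ is concatenation padded to $n$ bits and the arithmetic is in $GF(2^n)$.

**Lemma 1.** *Suppose that $A$ makes $q$ quantum queries and has advantage $\varepsilon$ against $G^N$. Then some algorithm making $4N$ fixed classical queries has advantage at least $\varepsilon-3q^2/\sqrt N$ against $f$. Its running time exceeds that of $A$ by $qN\cdot\mathrm{poly}(n)$.*

*Proof.* The algorithm reads its challenge at the $4N$ points which can occur in (1). It chooses $\alpha$ and runs $A$, answering quantum queries from the stored table. If the challenge is $f_s$, then $A$ sees $G^N_{s,\alpha}$. If the challenge is random, the table holds $N$ independent random polynomials of degree at most three. These are 4-wise independent functions, so Theorem 3 applies with $k=1$. □

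Thus four calls suffice if a superpolynomial lower bound on the security of $f$ is known in advance, since $N$ can be chosen to match it. One call suffices if $f$ has $4n$-bit outputs. A sound compiler must work without this knowledge.

### 4.2 Combining Scales

Let $N_i=2^{\min(2^i\lceil\log n\rceil,\;n-2)}$. Given $L=L(n)$, our compiler chooses independent keys $(s_i,\alpha_i)$ and computes
$$g^f_\sigma(x)=\bigoplus_{i=1}^{L}G^{N_i}_{s_i,\alpha_i}(x).\tag{2}$$
It makes $4L$ parallel calls. The next theorem gives the upper bounds in Theorems 1 and 2. For Theorem 1 take $L=\min(\lfloor d/4\rfloor,n)$.

**Theorem 4.** *(i) If $L(n)\to\infty$, then the compiler (2) is sound. (ii) If $L=\lceil\log(\log S/\log n)\rceil+3$, then it preserves security up to $S$.*

*Proof.* A distinguisher for (2) gives a distinguisher with the same advantage for any single summand. It samples the keys of the other summands and XORs their values into its oracle, which leaves a random function random.

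Suppose that the distinguisher makes at most $t\ge6$ queries and has advantage at least $1/t$. If $N_i\ge t^8$, then Lemma 1, applied to summand $i$, gives advantage at least $1/t-3/t^2\ge1/(2t)$ against $f$.

For (i), a successful polynomial-time distinguisher meets these conditions for infinitely many $n$, with $t=n^a$ for some constant $a$. Fix $i$ with $2^i\ge8a$. For large $n$ we have $i\le L$ and $t^8\le N_i\le\mathrm{poly}(n)$. Hence $f$ is not standard-secure. This argument holds relative to any oracle.

For (ii), suppose first that $t^8\le2^{n-2}$. Since $2^L\log n\ge8\log S$, some $i\le L$ has $N_i\ge t^8$. The least such $i$ has $N_i\le t^{16}$, so the reduction runs in time $\mathrm{poly}(t)$.

If $t^8>2^{n-2}$, the reduction queries its challenge at two points and checks whether any of the $2^n$ seeds is consistent with the answers. This takes time $\mathrm{poly}(t)$ and has advantage at least $1-2^{-n}$. □

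## 5 Proof of the Lower Bounds

Fix a compiler and a value of $n$. Let $r=r(n)\ge n$ be a fixed power of $n$ which bounds the key length, the input length and the running time. Let $d$ bound the number of calls, with $1\le d\le r$. We may assume that no evaluation calls the same cell twice. We attack only the first output bit, which we denote by $c^f_\sigma(x)$.

We take $f$ to be a uniform family. We will build an oracle $B$ which helps to distinguish $c^f_\sigma$ from a random function but leaves $f$ standard-secure.

### 5.1 The Oracle $B$

**Gaps.** Given $f$ and $\sigma$, the *weight* $w(\gamma)$ of a cell $\gamma$ is the fraction of inputs whose evaluation calls $\gamma$. The weights sum to at most $d$. Let
$$\mu_n(N)=\mathrm E_{f,\sigma}\sum_{\gamma:\,w(\gamma)\ge1/N}w(\gamma).$$
This function is nondecreasing in $N$ and takes values in $[0,d]$.

For a positive integer $H$ and a power of two $M\ge16$, put
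$$T=2^{17}rdH,\qquad W=TMd.$$
We call $(H,M)$ a *gap* if
$$\mu_n(8dM)-\mu_n(H)\le\tfrac1{32}\qquad\text{and}\qquad100(TM)^2\le2^m.$$
Fix a gap. In our applications $M$ will be far larger than $T$. The attack will use $T$ phase states, and $f$ will remain secure against a small power of $M$ classical queries.

**Records.** The attack measures each phase state of its target $c$ as follows.

1. Choose uniform $\alpha,\beta\in GF(2^m)$ with $\alpha\ne0$, and apply $|x\rangle\mapsto|\alpha^{-1}(x+\beta)\rangle$.
2. Measure all but the last $\log M$ qubits, obtaining a uniform string $y$. The remaining state is $M^{-1/2}\sum_i(-1)^{c(x_i)}|i\rangle$. Here $i\in\{0,1\}^{\log M}$ and $x_i=\alpha\cdot(y\|i)+\beta$, with $\|$ denoting concatenation.
3. Choose 6-wise independent uniform signs $\xi_i$, specified by a seed of $O(\log M)$ bits, and apply $|i\rangle\mapsto\xi_i|i\rangle$.
4. Apply Hadamard gates and measure, obtaining $u\in\{0,1\}^{\log M}$.

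The *record* of the measurement is $(\alpha,\beta,y,\xi,u)$, and its *block* is the list of the $M$ points $x_i$. Any two points of the block form a uniform pair of distinct inputs. For a record and a vector $e\in[-1,1]^M$, define
$$a(e)=M^{-1/2}\sum_i\xi_i(-1)^{u\cdot i}e_i.$$
Writing $\bar c_i=(-1)^{c(x_i)}$, the outcome $u$ in Step 4 has probability $a(\bar c)^2/M$.

**Hypotheses.** A *hypothesis* is a pair $j=(\sigma,\tau)$, where $\sigma$ is a key and $\tau$ assigns values to at most $dH$ cells with seeds of length at most $r$. The set $J$ of hypotheses has size at most $2^{r+(3r+1)dH}\le\exp(5rdH)$.

To *run* $(j,f)$ on a block, we evaluate the compiler with key $\sigma$ on all $M$ points in lock step. In each of $d$ rounds, the unfinished evaluations make their next calls in order of $i$. A call to a cell $\gamma$ is handled by the first rule which applies.

- If $\tau$ assigns a value to $\gamma$, that value is returned.
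- If $\gamma$ has not been requested before in this block, the evaluation *reads* $\gamma$ and receives its value in $f$.
- Otherwise the evaluation is *dropped*.

The result is a vector $e\in\{-1,0,1\}^M$. We set $e_i=0$ if evaluation $i$ was dropped, and $e_i=(-1)^o$ if it finished with first output bit $o$. The third rule ensures that no single value of $f$ has much influence on $e$.

**Scores.** Let $b$ be a list of $T$ records, with associated linear forms $a_1,\dots,a_T$. Let $e^1,\dots,e^T$ be the results of running $(j,f)$ on their blocks, and put
$$v(j,f,b)=\prod_{t=1}^{T}\left(1+\frac{a_t(e^t)^2-1}{64}\right).$$
Computing $v$ reads at most $W$ cells of $f$.

Let $\tilde f$ be obtained from $f$ by replacing each row, independently with probability $1/(2W)$, by a fresh uniform row. Define
$$V_f(b)=\mathrm E_{j\in J,\;\tilde f}\big[v(j,\tilde f,b)\big],\qquad p_f(b)=\frac14+\frac12\min\left(1,\frac{V_f(b)}{100}\right),$$
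where $j$ is uniform in $J$. Finally, choose independent uniform thresholds $\zeta_b\in[0,1]$, and let $B_n(b)=1$ if and only if $\zeta_b\le p_f(b)$.

The oracle $B$ consists of the functions $B_n$ for $n$ in a set $\mathcal N$. We fix one gap for each $n\in\mathcal N$ and use independent thresholds. Queries specify $n$ in unary. The oracle also reports the parameters $T$ and $M$ for each $n\in\mathcal N$, which do not depend on $f$. All other queries are answered with 0.

Several of these ingredients have precedents. Overriding frequently used cells and comparing a score to a random threshold both appear in [1]. Averaging over hypotheses in place of maximizing follows the exponential mechanism [21]. Kretschmer [17] attacks pseudorandom states by passing classical measurement data to a powerful oracle.

### 5.2 A Quantum Algorithm Which Breaks the Compiled Function

The algorithm $A$ measures $T$ phase states, forms the list $b$ of their records, and outputs $B_n(b)$. It runs in time $T\cdot\mathrm{poly}(n,m)$. It can obtain the phase states from $T$ quantum queries. It can also obtain them from $3T$ uniform quantum examples, except with probability $\exp(-T/6)$, in which case it rejects.

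**Theorem 5.** *With probability at least $1/9$ over $f$ and $B$, algorithm $A$ has advantage at least $1/4$ against $c^f$.*

The theorem is a consequence of the next two lemmas.

**Lemma 2.** *If the target is a uniformly random Boolean function, then $\mathrm E[p_f(b)]\le0.26$.*

**Lemma 3.** *If the target is $c^f_\sigma$ for uniform $f$ and $\sigma$, then $\mathrm E[p_f(b)]\ge0.62$.*

Indeed, $b$ is independent of the thresholds, so these expectations are the acceptance probabilities of $A$ when it has its phase states. Its expected advantage is therefore at least $1/3$. An advantage never exceeds 1, so it is at least $1/4$ with probability at least $(1/3-1/4)/(3/4)=1/9$.

*Proof of Lemma 2.* The $T$ blocks are pairwise disjoint except with probability $(TM)^2/2^{m+1}\le1/200$. Fix disjoint blocks and fix the signs. Over the choice of the target, the $T$ outcomes $u$ are then independent and uniform.

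For each $j$ and $\tilde f$, the vectors $e^t$ do not depend on these outcomes, and $\mathrm E_u[a_t(e^t)^2]=\|e^t\|^2/M\le1$. Hence the conditional expectation of $V_f(b)$ is at most 1. It follows that $\mathrm E[p_f(b)]\le1/4+1/200+1/200$. □

*Proof of Lemma 3.* The idea is to put the frequently used cells into $\tau$. Because of the gap, almost all other calls go to cells which are too rare to be requested twice in one block.

Call a cell *heavy* if its weight is at least $1/H$. Call a non-heavy cell *light* if its weight is below $1/(8dM)$, and *middling* otherwise. By Markov's inequality, with probability at least $3/4$ over $f$ and $\sigma$ the middling cells have total weight at most $1/8$. Fix such $f$ and $\sigma$. There are at most $dH$ heavy cells. Let $j^*$ consist of $\sigma$ and the true values of these cells.

When $(j^*,f)$ is run on a block, every value returned is correct, so $e_i=\bar c_i$ unless evaluation $i$ is dropped. It can be dropped in only two ways.

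- The true evaluation at $x_i$ calls a middling cell. This has probability at most $1/8$.
- It calls a light cell which is also called at another point of the block. Given $x_i$, any other point is uniform among the remaining inputs, so it calls a given cell $\gamma$ used by $x_i$ with probability at most $w(\gamma)$. This case therefore has probability at most $dM/(8dM)=1/8$.

Thus the fraction $\phi$ of evaluations which finish satisfies $\mathrm E[\phi]\ge3/4$.

Now fix the block. For each fixed $u$, the signs $\xi_i(-1)^{u\cdot i}\bar c_i$ are 6-wise independent. Let $\epsilon_i$ be fully independent uniform signs, and put
$$X=M^{-1/2}\sum_i\epsilon_i,\qquad X'=M^{-1/2}\sum_{i:\,e_i\ne0}\epsilon_i.$$
Since $u$ occurs with probability $a(\bar c)^2/M$, every polynomial $\Phi$ of degree at most four satisfies
$$\mathrm E_{\xi,u}[\Phi(a(e))]=\mathrm E[X^2\Phi(X')].$$
Expanding the product gives $\mathrm E[X^2X'^2]=\phi+2\phi^2-2\phi/M$. The sixth moments of $X$ and $X'$ are at most 15, so Hölder's inequality gives $\mathrm E[X^2X'^4]\le15$.

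Let $Z=a(e)^2-1$. Averaging over the block, and using convexity and $M\ge16$, we obtain
$$\mathrm E[Z]\ge\tfrac34+\tfrac98-\tfrac18-1=\tfrac34,\qquad\mathrm E[Z^2]\le16.$$
For $z\ge-1/2$ we have $\ln(1+z)\ge z-z^2$ and $|\ln(1+z)|\le2|z|$. Hence $Y=\ln(1+Z/64)$ satisfies $\mathrm E[Y]\ge1/128$ and $\mathrm E[Y^2]\le1/64$.

The quantity $\ln v(j^*,f,b)$ is a sum of $T$ independent copies of $Y$. By Chebyshev's inequality it is at least $T/256=512rdH$, except with probability $1024/T\le1/128$.

For any $b$, with probability at least $1/2$ none of the rows read in computing $v(j^*,f,b)$ is replaced in $\tilde f$. So outside the exceptional event,
$$V_f(b)\ge\frac{v(j^*,f,b)}{2|J|}\ge\tfrac12\exp(507rdH)\ge100.$$
We conclude that $\mathrm E[p_f(b)]\ge\frac14+\frac12\cdot\frac34\cdot\frac{127}{128}>0.62$. □

### 5.3 No Algorithm with Classical Queries Breaks $f$

Let $R$ be an algorithm which attacks $f$ at length $\lambda$. It has quantum access to $f$ and $B$ and classical access to its challenge, and it makes at most $q$ queries in all. Write $\Delta(f,B)$ for its signed advantage.

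Call $n\in\mathcal N$ *relevant* if $R$ can query $B_n$ and $r(n)\ge\lambda$. If $r(n)<\lambda$, then $B_n$ does not depend on the rows with seeds of length $\lambda$.

**Theorem 6.** *Suppose that $\delta\ge2^{-\lambda}$ and that, for every relevant $n$,*
$$\frac{5^dqT}{\sqrt M}+\frac{W^2}{2^\lambda}\le\delta.\tag{3}$$
*Then $\mathrm E_{f,B}[\Delta(f,B)^2]\le60q\sqrt\delta$.*

The plan is to take a random challenge and write it into a random row of $f$. The algorithm knows at most $q$ values of the challenge, and the remaining values are fresh. The following lemmas show that neither part has much effect on the scores. Both hold for every list $b$, including lists which no honest measurement would produce.

**Lemma 4.** *If $f$ and $f'$ differ in at most $q$ cells, then*
$$|\ln V_f(b)-\ln V_{f'}(b)|\le4\cdot5^dqT/\sqrt M.$$

**Lemma 5.** *Fix $f$ and $b$. Choose a uniform $s\in\{0,1\}^\lambda$, and obtain $f'$ by replacing row $s$ with a uniform row. Then*
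$$\mathrm E\,|V_{f'}(b)-V_f(b)|\le3W^22^{-\lambda}\,V_f(b).$$

*Proof of Lemma 4.* Couple $\tilde f$ and $\tilde f'$ by replacing the same rows with the same values. They then differ in at most $q$ cells. Fix a hypothesis and a block, and compare the two runs.

Let $I_t$ be the set of evaluations whose responses in rounds $1,\dots,t$ differ between the runs, where being dropped counts as a response. Let $D_0$ be the set of cells on which $\tilde f$ and $\tilde f'$ differ. Obtain $D_t$ from $D_{t-1}$ by adding every cell requested in round $t$, in either run, by a member of $I_{t-1}$. Then
$$|D_0|\le q,\qquad|D_t|\le|D_{t-1}|+2|I_{t-1}|.$$

Suppose that $i\in I_t\setminus I_{t-1}$. In round $t$, evaluation $i$ requests the same cell $\gamma$ in both runs, and $\tau$ assigns no value to $\gamma$.

If $\gamma\notin D_t$, then every request for $\gamma$ up to round $t$ comes from an evaluation whose earlier responses agree in the two runs. The cell therefore has the same first requester and the same value in both runs. This would give $i$ the same response, a contradiction.

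Hence $\gamma\in D_t$. Evaluation $i$ is not dropped at this step in both runs, so it reads $\gamma$ in at least one of them. A cell is read at most once per run, so $|I_t|\le2|D_t|$. It follows that $|D_t|\le5|D_{t-1}|$ and $|I_d|\le2\cdot5^dq$.

Each $a_t(e^t)$ thus changes by at most $4\cdot5^dq/\sqrt M$. The function $a\mapsto\ln(1+(a^2-1)/64)$ is 1-Lipschitz, so $\ln v$ changes by at most $T$ times this amount. This is a multiplicative bound on $v$, and averaging over $j$ and the replaced rows preserves it. □

*Proof of Lemma 5.* Let $V^s_f$ be the contribution to $V_f(b)$ from those pairs $(j,\tilde f)$ for which the computation of $v$ reads row $s$. The remaining contribution does not depend on that row. Therefore
$$|V_{f'}(b)-V_f(b)|\le V^s_{f'}+V^s_f.$$

Fix $s$ and average over the new row. Then $\tilde f'$ is distributed as $\tilde f$ conditioned on row $s$ being replaced. That event has probability $1/(2W)$, and $v$ is positive, so $\mathrm E[V^s_{f'}]\le2W\,V^s_f$.

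Each computation of $v$ reads at most $W$ rows, so $\sum_sV^s_f\le W\,V_f(b)$. Averaging over $s$ gives the bound $(2W+1)W2^{-\lambda}V_f(b)$. □

*Proof of Theorem 6.* We first bound $|\mathrm E[\Delta]|$. Independently choose $f$, the thresholds, a uniform seed $s\in\{0,1\}^\lambda$, and a uniform function $\rho:\{0,1\}^\lambda\to\{0,1\}^\lambda$. Let $f'$ be $f$ with row $s$ replaced by $\rho$. Define $B$ from $f$ and $B'$ from $f'$, using the same thresholds.

With oracles $(f,B)$, the challenge $\rho$ is an independent random function. The pair $(f',B')$ has the same distribution as $(f,B)$ and is independent of $s$, and with these oracles the challenge is $f'_s$. So $\mathrm E[\Delta]$ is the difference between the acceptance probabilities in these two experiments. We apply Fact 1 with $z=\rho$.

Run $R$ with $(f,B)$ and measure a random query. Condition on $f$, on $B$, on the measured point, and on the challenge queries and answers so far. Let $Q$ be the set of those challenge queries. Under this conditioning the following objects are independent:

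- the seed $s$, which is uniform;
- the values of $\rho$ outside $Q$, which are uniform;
- the thresholds $\zeta_b$, each uniform on $[0,p_f(b)]$ or on $(p_f(b),1]$.

The second item is where we use that challenge queries are classical.

If the measured point is a cell, the oracles differ there with probability at most $2^{-\lambda}$. Otherwise they can differ only if it is a query $b$ to a relevant $B_n$. In that case, obtain $f''$ from $f'$ by resampling the cells $(s,z)$ with $z\in Q$. Lemma 5 applies to $f$ and $f''$, and Lemma 4 applies to $f''$ and $f'$.

For $x,x'>0$, the difference $|\min(1,x)-\min(1,x')|$ is at most $|\ln x-\ln x'|$, and it is also at most $|x-x'|/x$. Hence
$$\mathrm E\,|p_{f'}(b)-p_f(b)|\le\frac{2\cdot5^dqT}{\sqrt M}+\frac{3W^2}{2\cdot2^\lambda}\le2\delta.$$
The answers at $b$ differ only if $\zeta_b$ lies between $p_f(b)$ and $p_{f'}(b)$. Since $\zeta_b$ is uniform on an interval of length at least $1/4$, this has probability at most $8\delta$. Fact 1 now gives
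$$|\mathrm E[\Delta]|\le2q\sqrt{8\delta}.\tag{4}$$

The sign of $\Delta$ may depend on the oracle. We remove it by a self-test, as in [8]. Let $R'$ run $R$ three times: on a row of $f$ with a seed of its own choosing, on a random function which it samples lazily, and on its actual challenge. If the outputs are $o_1$, $o_0$ and $o$, then $R'$ accepts with probability $(1+(o_1-o_0)o)/2$.

Given $(f,B)$, the signed advantage of $R'$ is $\Delta^2/2$. It makes at most $3q$ queries, so (4) applies to it with $3q$ and $3\delta$. Thus $\mathrm E[\Delta^2]\le12q\sqrt{24\delta}\le60q\sqrt\delta$. □

### 5.4 Proof of Theorem 1

Theorem 4(i) gives one direction. For the other, suppose that a compiler makes at most $d$ calls, for a constant $d$, at infinitely many lengths $n$. We consider only those lengths.

We claim that there is an integer $a\ge1$ such that, for every $a'>a$, infinitely many $n$ satisfy
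$$\mu_n(n^{a'})-\mu_n(n^a)\le\tfrac1{32}.$$
If not, every $a$ would have a successor $a'$ for which this difference exceeds $1/32$ at all large $n$. Taking $32d$ successors in turn would give a value of $\mu_n$ above $d$, which is impossible.

We can therefore choose an infinite set $\mathcal N$, and integers $a_n\to\infty$ along it, with $\mu_n(n^{a_n})-\mu_n(n^a)\le1/32$. Let $H=n^a$, and let $M$ be the largest power of two not exceeding
$$\min\left(n^{a_n}/(8d),\;2^{m(n)/4},\;n^{\log n}\right).$$
Along $\mathcal N$, the parameter $T$ is polynomial and $M$ is superpolynomial. After we discard finitely many lengths, $(H,M)$ is a gap for every $n\in\mathcal N$.

By Theorem 5 and Fatou's lemma, with probability at least $1/9$ over $(f,B)$ the polynomial-time algorithm $A$ has advantage at least $1/4$ at infinitely many lengths.

Now let $R$ be any uniform quantum algorithm with classical challenge queries and running time $q=\mathrm{poly}(\lambda)$. Every relevant $n$ satisfies $\lambda^{\Omega(1)}\le n\le q$. Hence
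$$T=\mathrm{poly}(\lambda),\qquad M=\lambda^{\omega(1)},\qquad W=2^{O(\log^2\lambda)},$$
and (3) holds with a negligible $\delta$. By Theorem 6, $\mathrm E[\Delta^2]$ is negligible in $\lambda$. Markov's inequality and the Borel–Cantelli lemma show that $R$ has negligible advantage with probability 1. There are countably many such $R$, so with probability 1 the family $f$ is standard-secure relative to $(f,B)$.

Thus there is an oracle $(f,B)$ relative to which $f$ is standard-secure and $g^f$ is not quantum-secure. The compiler is not sound. □

### 5.5 Proof of Theorem 2

Theorem 4(ii) gives the upper bound. For the lower bound, suppose that a compiler preserves security up to $S$, with reduction $R$ and exponent $c_0$.

When $H\ge r$ and $n$ is large we have $T\le H^4$. The attack $A$ can then be written as a circuit of size $H^a$, for an absolute integer constant $a$. Put
$$K=14ac_0+16,\qquad d=\left\lfloor\frac{\log(\log S/\log n)}{64\log K}\right\rfloor.$$
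Suppose that the compiler makes at most $d$ calls at some large length $n$.

Consider the scales $r^{K^i}$ for $0\le i\le32d$. Their logarithms are at most
$$K^{32d}\log r=O\big(\sqrt{\log S\cdot\log n}\,\big)=o(\log S).$$
Since $0\le\mu_n\le d$, two consecutive scales $H$ and $H^K$ satisfy $\mu_n(H^K)-\mu_n(H)\le1/32$. Let $M$ be the largest power of two not exceeding $H^K/(8d)$. Then $M\ge H^{K-2}$ and $\log W=o(n)$, so $(H,M)$ is a gap. We take $\mathcal N=\{n\}$.

The circuit $A$ does not depend on $f$ or $B$, and its size $H^a$ lies between $n$ and $S$. On input $A$, the reduction runs in time $q=H^{ac_0}$. By Theorem 5 it must have advantage at least $1/q$ with probability at least $1/9$. Therefore
$$\mathrm E[\Delta^2]\ge\frac1{9q^2}.$$

On the other hand, $5^d\le n\le H$ and $W^22^{-n}\le H^{-K}$. So (3) holds with $\lambda=n$ and $\delta=2qH^{6-K/2}$. Theorem 6 gives
$$\mathrm E[\Delta^2]\le85\,q^{3/2}H^{3-K/4}=\frac{85}{q^2H}.$$
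The two bounds are contradictory for large $n$. □

## 6 Repairing Classical Cryptography in a Quantum Setting

The proof of Theorem 4(i) uses only that, for each constant $i$, the table of $4N_i$ coefficients in summand $i$ is pseudorandom. Weaker primitives can supply these tables. A *weak* pseudorandom family is one which is required to look random only on uniformly random classical examples.

**Corollary 1.** *Let $d(n)\to\infty$ be efficiently computable. A quantum-secure family with $n$-bit inputs and outputs can be built with either of the following costs per evaluation:*

*(i) $d(n)\log n$ calls to any length-doubling pseudorandom generator which is secure against quantum polynomial time;*

*(ii) $d(n)$ calls to any weak pseudorandom family which is secure against quantum polynomial time.*

*Proof.* For (i), take the coefficients of summand $i$ from the leaves of four independently seeded binary trees of depth $\log N_i$, as in [15]. For constant $i$ these trees have polynomial size, so the usual hybrid argument shows that the list of all their leaves is pseudorandom. An evaluation costs at most $2^{L+3}\lceil\log n\rceil$ calls.

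For (ii), add uniform points $z_1,\dots,z_{n'}$ to the key, where $n'=2^{\lceil\log n\rceil}$. The map $s\mapsto(f_s(z_1),\dots,f_s(z_{n'}))$ is a pseudorandom generator even given these points (compare [20]). The same argument applies to trees of arity $n'$ and depth at most $2^i$. An evaluation costs at most $2^{L+3}$ calls.

In both cases we let $L$ tend to infinity sufficiently slowly. □

Part (i) reduces the $n$ generator calls of [26] to $\omega(\log n)$, which is also the best bound known for classical security [1, 19]. In the language of learning, part (ii) converts pseudorandomness under random classical examples into hardness of learning from quantum membership queries, using an almost constant number of calls.

Theorem 1 also bears on existing designs. It covers Feistel networks with any fixed number of rounds, sums of a fixed number of functions, and cascades over a fixed number of blocks, with any amount of keyed hashing added. None of these has a relativizing proof of quantum security from the standard security of its components.

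Our lower bounds concern deterministic classical compilers and uniform, relativizing reductions. Some restriction of the last kind is needed, since a compiler could otherwise ignore $f$ and use an unrelated hardness assumption. We leave open whether a quantum compiler, which may itself call $f$ in superposition, can succeed with a constant number of calls. The same question arises for constructions of pseudorandom states, where the usual constructions assume a quantum-secure function [10, 11]. Another open question is whether the dependence on $q$ in Theorem 3 can be improved for $k=1$ to the $q^3/N$ familiar from collision finding [12].

## References

1. B. Alon, I. Dinur and M. Venkitasubramaniam. Lower bounds on black-box constructions of pseudorandom functions. arXiv:2608.14501 (2026).
2. A. Ambainis, M. Hamburg and D. Unruh. Quantum security proofs using semi-classical oracles, *in* "CRYPTO" (2019).
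3. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials, *in* "Proc. 39th FOCS" (1998).
4. A. Beimel, T. Malkin and N. Mazor. Structural lower bounds on black-box constructions of pseudorandom functions, *in* "CRYPTO" (2024).
5. I. Berman and I. Haitner. From non-adaptive to adaptive pseudorandom functions, *in* "TCC" (2012).
6. R. Bhaumik, B. Cogliati, J. Ethan and A. Jha. On quantum secure compressing pseudorandom functions, *in* "ASIACRYPT" (2023).
7. D. Boneh and M. Zhandry. Quantum-secure message authentication codes, *in* "EUROCRYPT" (2013).
8. Z. Brakerski and O. Goldreich. From absolute distinguishability to positive distinguishability, *in* "Studies in Complexity and Cryptography" (2011).
9. N. Bshouty and J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle, *SIAM J. Comp.* **28**(3) (1999).
10. Z. Brakerski and O. Shmueli. (Pseudo) random quantum states with binary phase, *in* "TCC" (2019).
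11. Z. Ji, Y.-K. Liu and F. Song. Pseudorandom quantum states, *in* "CRYPTO" (2018).
12. M. Zhandry. A note on the quantum collision and set equality problems, *Quantum Inf. Comput.* **15** (2015).
13. M. Dietzfelbinger and F. Meyer auf der Heide. A new universal class of hash functions and dynamic hashing in real time, *in* "ICALP" (1990).
14. N. Döttling, G. Malavolta and S. Pu. A combinatorial approach to quantum random functions, *in* "ASIACRYPT" (2020).
15. O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions, *J. ACM* **33**(4) (1986).
16. M. Kaplan, G. Leurent, A. Leverrier and M. Naya-Plasencia. Breaking symmetric cryptosystems using quantum period finding, *in* "CRYPTO" (2016).
17. W. Kretschmer. Quantum pseudorandomness and classical complexity, *in* "TQC" (2021).
18. H. Kuwakado and M. Morii. Quantum distinguisher between the 3-round Feistel cipher and the random permutation, *in* "ISIT" (2010).
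19. L. Levin. One-way functions and pseudorandom generators, *Combinatorica* **7**(4) (1987).
20. U. Maurer and S. Tessaro. Basing PRFs on constant-query weak PRFs: minimizing assumptions for efficient symmetric cryptography, *in* "ASIACRYPT" (2008).
21. F. McSherry and K. Talwar. Mechanism design via differential privacy, *in* "Proc. 48th FOCS" (2007).
22. R. Servedio. Separating quantum and classical learning, *in* "ICALP" (2001).
23. D. Simon. On the power of quantum computation, *SIAM J. Comp.* **26**(5) (1997).
24. F. Song and A. Yun. Quantum security of NMAC and related constructions, *in* "CRYPTO" (2017).
25. P. Soni and S. Tessaro. On the query complexity of constructing PRFs from non-adaptive PRFs, *in* "SCN" (2020).
26. M. Zhandry. How to construct quantum random functions, *in* "Proc. 53rd FOCS" (2012).
27. M. Zhandry. Secure identity-based encryption in the quantum random oracle model, *in* "CRYPTO" (2012).
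28. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability, *in* "CRYPTO" (2019).

## A Proof of Theorem 3

We expand the algorithm's state in characters of the oracle, as in the polynomial method [3] and the compressed oracle method [28]. Characters which meet each bucket of $h$ in few points are orthonormal under both oracle distributions. We show, one query at a time, that the state stays close to their span.

We may assume that the algorithm is unitary until a final measurement with accepting projector $\Pi$. After Hadamard gates on the answer register, a query to $F$ takes the form $O_F|x,y\rangle=(-1)^{y\cdot F(x)}|x,y\rangle$. The states of the algorithm satisfy
$$\psi_{t+1}(F)=U_{t+1}O_F\,\psi_t(F),$$
where $\psi_0$ and the unitaries $U_t$ do not depend on $F$.

For $D:X\to\{0,1\}^n$, let $\chi_D(F)=(-1)^{\sum_xD(x)\cdot F(x)}$. The *support* of $D$ is the set of points where it is nonzero. A query changes each character at no more than one point, so
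$$\psi_t(F)=\sum_{|\mathrm{supp}\,D|\le t}\chi_D(F)\,\psi_{t,D}$$
for fixed vectors $\psi_{t,D}$. By Parseval's identity, $\sum_D\|\psi_{t,D}\|^2=1$.

We compare two distributions on pairs $(h,F)$. Under $\mathcal P$ we have $F(x)=P_{h(x)}(x)$. Under $\mathcal U$ the hash function $h$ has the same distribution, but $F$ is uniform and independent of $h$. For a vector-valued function $\theta(h,F)$, write $\|\theta\|_{\mathcal P}^2=\mathrm E_{\mathcal P}\|\theta(h,F)\|^2$, and define $\|\theta\|_{\mathcal U}$ likewise.

The *load* of $D$ under $h$ is the largest number of points of its support which lie in one bucket $h^{-1}(i)$. Let $\varphi_t(h,F)$ be the part of the expansion of $\psi_t(F)$ which consists of the terms of load at most $k$. Put
$$\eta=\sqrt{q^{k+1}/(2N^k)}.$$
We need two lemmas.

**Lemma 6.** *For all $t\le q$, we have $\|\psi_t-\varphi_t\|_{\mathcal U}\le\eta$.*

*Proof.* The squared norm equals $\sum_D\|\psi_{t,D}\|^2\cdot\Pr_h[D\text{ has load above }k]$. Each of these probabilities is at most $\binom q{k+1}N^{-k}\le\eta^2$. □

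**Lemma 7.** *Suppose that for every $h$, the function $\theta(h,\cdot)$ is a combination of characters of load at most $k+1$. Then $\|\theta\|_{\mathcal P}=\|\theta\|_{\mathcal U}$.*

*Proof.* Fix $h$. If $D\ne D'$ both have load at most $k+1$, then $\chi_D\chi_{D'}$ is a nontrivial character which involves at most $2k+2$ points of each bucket. Under $\mathcal P$ the values of $F$ at these points are independent and uniform, so this character has mean zero. The characters in question are thus orthonormal under both distributions. □

Now consider the error made at each step,
$$\theta_t=U_{t+1}O_F\,\varphi_t-\varphi_{t+1}.$$
One query raises the load by at most one, so Lemma 7 applies to $\theta_t$. We also have
$$\psi_{t+1}-\varphi_{t+1}=U_{t+1}O_F(\psi_t-\varphi_t)+\theta_t.\tag{5}$$
The operator $U_{t+1}O_F$ is unitary for every $F$, so it preserves both norms.

We use (5) twice. Under $\mathcal U$, together with Lemma 6, it gives $\|\theta_t\|_{\mathcal U}\le2\eta$. Since $\psi_0=\varphi_0$, it also gives $\|\theta_0\|_{\mathcal U}\le\eta$. Under $\mathcal P$, together with Lemma 7, it gives
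$$\|\psi_q-\varphi_q\|_{\mathcal P}\le\sum_{t=0}^{q-1}\|\theta_t\|_{\mathcal P}=\sum_{t=0}^{q-1}\|\theta_t\|_{\mathcal U}\le(2q-1)\eta.$$

Lemma 7 also shows that $\|\Pi\varphi_q\|_{\mathcal P}=\|\Pi\varphi_q\|_{\mathcal U}$. By the triangle inequality,
$$\big|\,\|\Pi\psi_q\|_{\mathcal P}-\|\Pi\psi_q\|_{\mathcal U}\big|\le(2q-1)\eta+\eta=2q\eta.$$
These two norms are at most 1, and their squares are the two acceptance probabilities. The advantage is therefore at most $4q\eta\le3q^{3/2}(q/N)^{k/2}$. □
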